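# Recovering the Bayes Classifier under Feature-Dependent Label Noise: The Cost of Crossing the Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial margin diminishing (PMD) label noise is arbitrary in a band around the decision boundary and fades outside it. Zhang et al. (2021) showed that progressive label correction approaches the Bayes classifier under this noise, given infinite data and an assumption on the trained model. We drop both and determine what the noise model itself allows. For every VC class and every feature distribution, one geometric quantity, the *conflict modulus*, governs the minimax error. For logistic models whose average confidence exceeds a constant, a single label-correction algorithm competes with the $n$-sample minimax error on every distribution, using $d^{O(\log^{3/2}n)}$ samples and time. For Gaussian features the answers are tight. With a band of half-width $t$, the minimax error in high dimension is $(1+o(1))\,t/(\pi\sqrt{\ln n})$, and the statistical query complexity of reaching error $\epsilon$ is $d^{\Theta(1/\epsilon^2)}$.

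## 1 Introduction

Annotators err most on ambiguous examples, and there they can be systematically wrong. Zhang, Zheng, Wu, Goswami and Chen (2021) modeled this by PMD noise, which places no restriction on labels near the decision boundary. They asked whether the clean Bayes classifier can still be learned. Their algorithm, progressive label correction (PLC), trusts the model where it is confident and then pushes the trusted region into the band.

Their convergence theorem assumes *level set consistency*: the trained model is pointwise close to the unknown clean posterior whenever the labels at larger margins are mostly correct. This assumption is what carries the algorithm into the band. The theorem also concerns infinite data, and they leave the sample complexity open. So the basic question remains. Under the noise model alone, when can the band be crossed, and at what cost in data and time?

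Say that two models *conflict* at a point if both are confident there and they predict opposite labels. The adversary can hide any disagreement that is not a conflict. Starting from this observation, we prove three results.

- **Data.** For any class and distribution, the minimax error is essentially the largest disagreement between two models that rarely conflict (Theorem 1). In particular, a free bias term makes the band impossible to cross.
- **An algorithm for every distribution.** For sufficiently confident logistic models, progressive correction followed by a linear program competes with the minimax error at quasi-polynomial cost (Theorem 2).
- **Gaussian features.** The band can be crossed even if it holds 99% of the data. We find the exact leading constant of the minimax error and matching computational bounds (Theorem 3). These show that statistical query algorithms must pay a quasi-polynomial cost in Theorem 2.

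To our knowledge, these are the first finite-sample and computational guarantees for recovering the Bayes classifier inside the band.

**Related works.** Bylander (1998), Menon et al. (2018) and Mazumdar et al. (2026) give algorithms for noise determined by the margin. Under Massart noise and its generalized linear version, distribution-free algorithms match the error allowed by the noise bound (Diakonikolas et al., 2019; Chen et al., 2020; Chandrasekaran et al., 2024). Doing better is hard in general (Nasser and Tiegel, 2022). None of these results recovers labels that are reversed on a set of constant mass.

Agnostic learners (Kalai et al., 2008; Awasthi et al., 2017) tolerate reversed labels, but they compete with the best fit to the noisy data. Under PMD noise, that fit can lie at a constant angle from the truth. Im and Grigas (2023) prove irreducible error for bounded instance- and label-dependent noise.

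Several of our tools are borrowed. Theorem 1 follows the modulus-of-continuity approach of Donoho and Liu (1991). Comparing models only where they strongly disagree appears in Amortila et al. (2024), and the role of the tails recalls identification at infinity (Chamberlain, 1986). Our correction loop combines multicalibration (Hébert-Johnson et al., 2018), outlier removal (Dunagan and Vempala, 2004) and one-sided Chebyshev amplification (Kanade and Thaler, 2014).

The closest work to Theorem 3 is Diakonikolas et al. (2022). It uses squared-polynomial certificates and moment matching for Gaussian Massart noise, where flip rates never exceed $1/2$. We also use the gradient matrix of Diakonikolas et al. (2021a) and the hidden-direction method of Diakonikolas et al. (2017, 2021b).

## 2 Method

**Notations and preliminaries.** Features $x$ have distribution $D$, and labels lie in $\{\pm1\}$. The clean posterior is $\eta(x)=\mathbb P[y=1\mid x]=\sigma(s(x))$, where $\sigma(u)=1/(1+e^{-u})$ and the *score* $s$ belongs to a known class $\mathcal S$. The Bayes classifier is $\operatorname{sgn}s$, with $\operatorname{sgn}0=1$. The learner sees independent pairs $(x,\tilde y)$ with noisy labels. Put
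$$m(x)=\mathbb E[\tilde y\mid x],\qquad \nu(x)=\mathbb P[\tilde y\ne\operatorname{sgn}s(x)\mid x],\qquad \operatorname{dis}(s,s')=D(\operatorname{sgn}s\neq\operatorname{sgn}s').$$

A *statistical query* of tolerance $\tau$ returns $\mathbb E\,q(x,\tilde y)$ up to an adversarial error $\tau$, for a chosen function $q$ with values in $[-1,1]$.

### 2.1 PMD Noise and Conflict

**Definition 1 (PMD noise; Zhang et al., 2021).** Fix $t_0\in(0,\frac12)$ and $c_1,c_2>0$. Let $\tau_\pm(x)$ be the probability that the clean label $\pm1$ is flipped at $x$. The noise is PMD if
$$\tau_+\le c_1(1-\eta)^{1+c_2}\ \text{ where }\eta\ge\tfrac12+t_0,\qquad \tau_-\le c_1\eta^{1+c_2}\ \text{ where }\eta\le\tfrac12-t_0 .$$

Let $a=\sigma^{-1}(\frac12+t_0)$, so the band is $\{|s|<a\}$. We use two consequences of the definition.

**(F1)** Outside the band, $\nu\le\rho(|s|)$, where $\rho(u)=\sigma(-u)+c_1\sigma(-u)^{1+c_2}\le(1+c_1)e^{-u}$.

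**(F2)** Every label distribution with $\nu\le\sigma(-|s|)$ outside the band arises from PMD noise.

For (F2), take $\tau_+=0$ and $\tau_-=1-\nu/(1-\eta)$ where $s\ge a$, and symmetrically where $s\le-a$. Inside the band, draw $\tilde y$ without looking at $y$. Note that Definition 1 restricts only flips away from the Bayes label. Our lower bounds use this freedom.

**Definition 2 (Conflict modulus).** The conflict set of two scores is
$$\mathcal K(s,s')=\{x:\ |s(x)|\ge a,\ |s'(x)|\ge a,\ s(x)s'(x)<0\}.$$
Write $\operatorname{con}(s,s')=D(\mathcal K(s,s'))$. The conflict modulus of $(D,\mathcal S)$ is
$$\omega(\delta)=\sup\{\operatorname{dis}(s,s'):\ s,s'\in\mathcal S,\ \operatorname{con}(s,s')\le\delta\}.$$

### 2.2 The Correction and Extrapolation Algorithm

The algorithm is for linear scores $s(x)=w\cdot x$ with $w\in[-B,B]^d$, where $d,B\ge2$. It first corrects the labels outside the band. It then finds a confident linear score that is almost never confidently opposed to those labels.

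The inputs are $B$, a confidence cap $M\ge1$, the noise parameters and a target conflict $\delta$. The appendix sets the parameters $\xi,k,\gamma,\zeta$. Let $z(x)\in\mathbb R^N$ list the monomials of degree at most $k$.

**Algorithm 1.**

1. Set $f=0$.
2. Repeat the following with fresh samples.
   - Split the ball $\{\|x\|\le B^{1/\xi}\}$ into four level sets, on which $f$ lies in $[-1,-1+\xi)$, $[-1+\xi,0)$, $[0,1-\xi]$ and $(1-\xi,1]$.
   - On each level set $E$, whiten and clip $z$ by Lemma 1 to obtain $\psi_E$. Put $\Psi_E=\mathbb 1_E\,(1,\psi_E)/\sqrt2$.
   - Compute estimates $\hat g_E$ of $g_E=\mathbb E[(\tilde y-f)\Psi_E]$ with Euclidean error at most $\gamma/4$.
   - If some $\|\hat g_E\|\ge\gamma$, replace $f$ by $f+\hat g_E\cdot\Psi_E$, truncated to $[-1,1]$. Otherwise exit with $h=\operatorname{sgn}f$.
3. Let $\hat{\mathbb E}$ average over a fresh sample. Among linear scores $s'$ with coefficients in $[-B,B]$, return a solution $\hat s$ of the linear program
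$$\max\ \hat{\mathbb E}\min(\tilde y s',M)\quad\text{subject to}\quad \hat{\mathbb E}\big[\mathbb 1\{\tilde y=h(x)\}\,(-\tilde y s'-1.1a)_+\big]\le\zeta .$$

## 3 Analysis

### 3.1 Assumptions

**Assumption 1.** The band contains all points where (F1) allows the label to be reversed. Precisely, $\beta:=1-2\rho(a)>0$.

Any PMD noise satisfies this after enlarging $t_0$. Constants, including those in $O(\cdot)$, may depend on $t_0,c_1,c_2$. We make the usual measurability assumptions on VC classes.

Our benchmark is the minimax error
$$\mathcal R_n(D,\mathcal S)=\inf_{\hat h}\ \sup_{s\in\mathcal S,\ \text{PMD noise}}\mathbb E\operatorname{dis}(\hat h,s).$$
The infimum is over all $n$-sample learners. They may know $D$, use unlimited time and output any classifier.

The *confidence* of a score is $\Lambda(s)=\mathbb E\min(|s|,M)$. Let $\mathcal S_\lambda$ be the class of linear scores with coefficients in $[-B,B]$ and $\Lambda(s)\ge\lambda$.

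### 3.2 Main Results and Proof Sketch

**Theorem 1 (Sample complexity).** Suppose the sets $\{s\ge a\}$ and $\{s\le-a\}$, for $s\in\mathcal S$, form a class of VC dimension at most $V$, where $V\ge1$. For every $D$ and $n\ge2$,
$$\frac14\,\omega\Big(\frac1{2n}\Big)\ \le\ \mathcal R_n(D,\mathcal S)\ \le\ \omega\Big(\frac{CV\log n}{n}\Big)+\frac1n .$$
Hence $\mathcal R_n\to0$ if and only if $\omega(\delta)\to0$ as $\delta\to0$.

**Theorem 2 (One algorithm for every distribution).** There is a constant $\lambda_0$ with the following property. Let $D$ satisfy $\mathbb E\ln(1+\|x\|)\le\ln B$. Let $n\ge2$, $\lambda\ge\lambda_0$ and $s\in\mathcal S_\lambda$. Under any PMD noise, with probability at least $0.9$, Algorithm 1 with $\delta=1/(2n)$ returns $\hat s$ with
$$\operatorname{dis}(\hat s,s)\le4\,\mathcal R_n(D,\mathcal S_{\lambda/2}).$$
It uses $d^{O(\log^{3/2}n)}\operatorname{poly}(M,\log B)$ samples and arithmetic operations, and one linear program of that size. It does not know $D$ or $\lambda$.

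**Theorem 3 (Gaussian features).** Fix any $b>0$, on which constants may also depend. Let $D=N(0,I_d)$ with $d\ge2$, let $\mathcal S=\{w\cdot x:\|w\|\ge b\}$, and put $t=a/b$.

(a) If $d\to\infty$ and $\log d=o(\log n)$, then
$$\mathcal R_n(D,\mathcal S)=(1+o(1))\frac{t}{\pi\sqrt{\ln n}}.$$

(b) For $\epsilon\in(0,1)$, a linear score with $\operatorname{dis}(\hat s,s)\le\epsilon$ can be found with probability $0.9$ using $d^{O(1/\epsilon^2)}$ samples and time. The algorithm can instead use $d^{O(1/\epsilon^2)}$ statistical queries of tolerance $d^{-O(1/\epsilon^2)}$.

(c) There are $c,C>0$ such that the following holds for $\epsilon\le c$ and $d\ge C\epsilon^{-5}$. No algorithm making at most $e^{\sqrt d/8}$ statistical queries of tolerance $d^{-c/\epsilon^2}$ achieves $\operatorname{dis}(\hat h,s)\le\epsilon$ with probability $1/2$ for all $s\in\mathcal S$ and all PMD noise.

With $n=d^2$ Gaussian samples, Theorem 1 gives error $O(1/\sqrt{\log n})$, as computed in Section 4. By (c), matching this error with statistical queries costs $d^{\Omega(\log n)}$.

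Part (c) also covers PLC when training accesses the data only through approximate averages of bounded gradients. A corrected label is a function of $(x,\tilde y)$ and of earlier models, so each such average is a statistical query.

Theorem 1 follows from a two-point argument and a tournament. Theorem 2 rests on three lemmas. The first controls heavy tails while leaving almost all points unclipped.

**Lemma 1 (Clipped whitening).** Let $\mu$ be the restriction of $D$ to a set on which $\|z\|\le R$, where $R\ge2$, and let $\xi\in(0,\frac12]$. For $\Sigma\succ0$, put
$$W=\min(1,\|\Sigma^{-1/2}z\|^{-1}),\qquad \psi=W\Sigma^{-1/2}z .$$
There is $J=O((N/\xi)\log(NR/\xi))$ such that $\operatorname{poly}(J)$ statistical queries of tolerance $1/\operatorname{poly}(J)$ yield a $\Sigma$ with
$$\mu(W<1)\le\xi,\qquad \Sigma\preceq2R^{-2}I+2J\int W^2zz^\top d\mu .$$

On each of the two middle level sets, the residual $m-f$ has the sign of $s$ outside an interval of scores of length $O(\log(1/\xi))$. A Chebyshev polynomial is bounded on that interval and large beyond it. It therefore exposes any remaining mistakes, whatever the labels in the band are.

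**Lemma 2 (Purity outside the band).** Let $\xi\le\min(\beta,\frac12)$ and $\mathbb E\ln(1+\|x\|)\le\ln B$. Step 2 uses $d^{O(\log^{3/2}(1/\xi))}\operatorname{poly}(\log B)$ samples and operations. With probability $0.99$,
$$D(h\ne\operatorname{sgn}s,\ |s|\ge1.1a)\le9\xi .$$

Step 3 enforces a corrected label only where the observed label agrees with it. This is needed because $h$ could err at an enormous margin, where the observed label almost never does.

**Lemma 3 (Extrapolation).** Let $\delta\in(0,1)$, and let $h$ satisfy the conclusion of Lemma 2 with $\xi=c\delta/\log(2/\delta)$ for a small constant $c$. With $O(d(M^2+\delta^{-2}))$ samples and probability $0.95$, Step 3 gives
$$\operatorname{con}(s/1.2,\ \hat s/1.2)\le\delta,\qquad\Lambda(\hat s)\ge\Lambda(s)-C_0 ,$$
where $C_0$ is a constant.

For Gaussian features, two directions at angle $\epsilon$ conflict only at distance of order $1/\epsilon$ within their common plane. Polynomials of degree $C/\epsilon^2$ can concentrate there, and polynomials of degree $c/\epsilon^2$ cannot. This gives both (b) and (c) of Theorem 3. The appendix contains all proofs.

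## 4 Examples

**A free bias.** The scores $s+a/2$ and $s-a/2$ never conflict. If both lie in $\mathcal S$, then $\mathcal R_n\ge\frac14D(|s|<a/2)$ for all $n$. This applies to any network with a trainable output bias. For such classes, crossing the band requires information beyond the PMD condition. For affine scores, Lemma 2 with a constant feature still recovers the labels at margin $1.1a$ and above.

**Rotation-invariant features.** Let $D$ be rotation invariant with no atom at $0$, and let $\mathcal S=\{w\cdot x:\|w\|\ge b\}$. Take two weight vectors of norm $b$ at angle $\theta$. Their disagreement is $\theta/\pi$.

Let $r$ be the length of the projection of $x$ onto their plane. A point of disagreement at angle $\alpha$ from the nearer side of its wedge is a conflict exactly when $r\sin\alpha\ge t$. Their conflict is therefore
$$\chi(\theta)=\frac2\pi\int_0^{\theta/2}\mathbb P\Big[r\ge\frac t{\sin\alpha}\Big]d\alpha .\tag{1}$$
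Larger norms only increase it. For fixed $d$, Theorem 1 gives these rates.

| Features | $\chi(\theta)$ for small $\theta$ | Minimax error |
|---|---|---|
| Bounded | $0$ | $\Theta(1)$ |
| Gaussian | $\exp(-(2+o(1))t^2/\theta^2)$ | $\Theta(1/\sqrt{\log n})$ |
| $\mathbb P[r\ge u]\asymp u^{-p}$ | $\Theta(\theta^{p+1})$ | $\tilde\Theta(n^{-1/(p+1)})$ |

Heavier tails make the band easier to cross.

## 5 Conclusion

Under PMD noise, the reliable evidence about the boundary comes from points where rival models are confidently opposed. Their mass determines whether the Bayes classifier can be learned, and how fast. Progressive correction can use this evidence on every distribution, with no assumption on the trained model.

The Gaussian bounds are tight. For general distributions, a gap remains between the exponents $\log n$ and $\log^{3/2}n$. We also do not know whether Theorem 2 needs the threshold $\lambda_0$ or the factor two in confidence.

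## A Appendix

### A.1 Proof of Theorem 1

*Lower bound.* Let $\operatorname{con}(s,s')\le1/(2n)$. Outside $\mathcal K(s,s')$, label each point by the sign of a score that has absolute value at least $a$ there, and by $+1$ if neither does. On $\mathcal K(s,s')$, use the sign of the true score. By (F2), this is PMD noise whichever score is true.

With probability at least $1/2$, no sample falls in $\mathcal K(s,s')$. The learner then returns the same $\hat h$ in both cases, and $\operatorname{dis}(\hat h,s)+\operatorname{dis}(\hat h,s')\ge\operatorname{dis}(s,s')$. So one of the two risks is at least $\operatorname{dis}(s,s')/4$.

*Upper bound.* Let $n_0=C'V\log n$. Call $s'\in\mathcal S$ *undefeated* if the following holds for every $s''\in\mathcal S$: when $\mathcal K(s',s'')$ contains at least $n_0$ sample points, a strict majority of their labels agree with $\operatorname{sgn}s'$.

Condition on the features. By Sauer's lemma, the sets $\mathcal K(s,s'')$ cut out at most $(n+1)^{2V}$ subsets of the sample. In each subset, labels agree with the true score $s$ independently with probability at least $(1+\beta)/2$. By Hoeffding's inequality, $s$ is undefeated except with probability
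$$(n+1)^{2V}e^{-\beta^2n_0/2}\le1/(2n),$$
provided $C'$ is large.

Two undefeated scores cannot both win on their conflict set, so that set has fewer than $n_0$ sample points. The class of all conflict sets has growth function $\Pi(n)\le(n+1)^{4V}$. By the relative VC inequality (Boucheron et al., 2005, Theorem 5.1), with probability $1-1/(2n)$, every set in the class has mass at most twice its empirical mass plus $O((\log\Pi(2n)+\log n)/n)$.

Thus, with probability $1-1/n$,
$$s\text{ is undefeated, and any two undefeated scores have conflict at most }CV\log n/n.\tag{2}$$
Output any undefeated score. ∎

### A.2 Proof of Lemma 1

Let $J$ be the least positive integer with $(1+\xi)^J>(4JR^4)^N$. Start from $\Sigma_0=R^{-2}I$. At step $j$, let $W_j,\psi_j$ correspond to $\Sigma_j$, and put $\Gamma_j=\int\psi_j\psi_j^\top d\mu$.

Estimate $\Gamma_j$ by a symmetric matrix to operator norm $1/(4J)$, and add $I/(4J)$. This gives
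$$\Gamma_j\preceq\hat\Gamma_j\preceq\Gamma_j+I/(2J).$$
If $\operatorname{tr}\hat\Gamma_j\le\xi$, return $\Sigma_j$. Since $\|\psi_j\|=1$ wherever $W_j<1$, we then have $\mu(W_j<1)\le\xi$. Otherwise set $\Sigma_{j+1}=\Sigma_j+\Sigma_j^{1/2}\hat\Gamma_j\Sigma_j^{1/2}$.

Both $\Sigma_j$ and $W_j$ are nondecreasing in $j$, and
$$\Sigma_{j+1}-\Sigma_j\preceq\int W_j^2zz^\top d\mu+\Sigma_j/(2J).$$
Summing shows that, for $j\le J$,
$$\Sigma_j\preceq\Sigma_0+J\int W_j^2zz^\top d\mu+\Sigma_j/2 .$$
This is the claimed matrix inequality. It also gives $\det\Sigma_j/\det\Sigma_0\le(4JR^4)^N$. Each update multiplies the determinant by $\det(I+\hat\Gamma_j)>1+\xi$, so there are fewer than $J$ updates. ∎

### A.3 Proof of Lemma 2

*Parameters.* Let $L=\max\{a,1,\ln(4(1+c_1)/\xi)\}$, so that $\rho(L)\le\xi/4$. With $T_k$ the Chebyshev polynomial, put
$$P(x)=T_k\Big(\frac{2s(x)+L-a}{L+a}\Big).$$
Here $k$ is the least odd integer with $T_k(1+0.2a/(L+a))\ge12/\xi^2$. Since $T_k(1+u)\ge\frac12(1+\sqrt{2u})^k$ for $u\ge0$,
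$$k=O(\sqrt L\log(1/\xi))=O(\log^{3/2}(1/\xi)).$$
We have $|P|\le1$ when $s\in[-L,a]$, and $P$ has the sign of $s$ otherwise. Also $P\ge12/\xi^2$ when $s\ge1.1a$.

Write $P=\mathbf p\cdot z$. The number $R=(9dB^{1/\xi})^k$ bounds $\|\mathbf p\|$, and it bounds $\|z\|$ on the ball of Step 2. Take $J$ from Lemma 1 and $\gamma=\xi/(40J)$.

*Termination.* Since $\|\Psi_E\|\le1$, an update lowers $\mathbb E(\tilde y-f)^2$ by at least
$$2\hat g_E\cdot g_E-\|\hat g_E\|^2\ge\gamma^2/2.$$
Truncation cannot raise this loss, which starts at $1$. So there are at most $2/\gamma^2$ updates, and $f$ is evaluated by replaying them.

All estimated quantities are averages of bounded functions. Hence $\operatorname{poly}(J)$ samples make every estimate accurate with probability $0.99$. As $N\le(d+1)^k$, the cost is as stated. On exit, $\|g_E\|<\xi/(32J)$ for each level set $E$.

*Purity.* Let $E$ be a level set with $f<0$, and let $\mu$ be the restriction of $D$ to $E$. Suppose for contradiction that $\mu(s\ge1.1a)\ge2\xi$.

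First suppose $f<-1+\xi$ on $E$. Then $m-f\ge-\xi$ on $E$, and $m-f\ge1$ where $s\ge a$. Hence $\int(m-f)d\mu\ge\xi$ and $\|g_E\|\ge\xi/\sqrt2$, a contradiction.

Now suppose $-1+\xi\le f<0$ on $E$. Then $m-f\ge\beta$ where $s\ge a$, and $m-f\le-\xi/2$ where $s\le-L$. Everywhere on $E$, therefore,
$$(m-f)P\ge\tfrac\xi2|P|-3 .$$
Put $A=\int W|P|\,d\mu$. By Lemma 1, a set of mass at least $\xi$ has both $W=1$ and $s\ge1.1a$. So $A\ge12/\xi$, and
$$\int(m-f)WP\,d\mu\ge\xi A/4 .\tag{3}$$

Let $S=\|\Sigma^{1/2}\mathbf p\|$. Since $WP=\Sigma^{1/2}\mathbf p\cdot\psi_E$, we have $|WP|\le S$ and thus $S\ge A\ge12$. Lemma 1 gives $S^2\le2+2JSA$, so $S\le3JA$. By (3) and Cauchy–Schwarz,
$$\Big\|\int(m-f)\psi_E\,d\mu\Big\|\ge\frac{\xi}{12J}.$$
Hence $\|g_E\|\ge\xi/(17J)$, again a contradiction.

The two level sets with $f\ge0$ are symmetric. By Markov's inequality, the complement of the ball has mass at most $\xi$. The total error is at most $4\cdot2\xi+\xi=9\xi$. ∎

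### A.4 Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Set $\zeta=1000\xi L$. For small $c$, we have $\zeta\le a\delta/80$ and $9\xi\le\delta/2$.

*The true score is feasible.* At $s'=s$, the integrand in the constraint is at most $|s|$. It vanishes unless $|s|>1.1a$ and both $h$ and $\tilde y$ differ from $\operatorname{sgn}s$. Use Lemma 2 where $|s|\le L$ and (F1) elsewhere. The expectation is at most
$$9\xi L+\sup_{u\ge L}u\rho(u)\le10\xi L.$$
By Markov's inequality, $s$ is feasible with probability $0.99$.

*Confidence.* We have $\min(\tilde ys,M)\ge\min(|s|,M)-X$, where $X=2|s|\mathbb 1\{\tilde y\ne\operatorname{sgn}s\}$. By (F1), $\mathbb EX$ and $\mathbb EX^2$ are at most a constant $C_1$. By Chebyshev's inequality, with probability $0.99$ the objective at $s$ is at least $\Lambda(s)-C_1-1$. The objective at $\hat s$ is no smaller, and it is at most $\hat{\mathbb E}\min(|\hat s|,M)$.

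With $h$ fixed, the events $\{|s'|>u\}$ and
$$F(s')=\{\tilde y=h(x),\ \tilde ys'(x)\le-1.2a\}$$
form classes of VC dimension $O(d)$. With probability $0.99$, all their empirical frequencies are accurate to $\min(1/M,\delta/8)$. Integrating over $u\in[0,M]$ gives $\Lambda(\hat s)\ge\Lambda(s)-C_0$, with $C_0=C_1+2$.

*Conflict.* The constraint bounds the empirical frequency of $F(\hat s)$ by $\zeta/(0.1a)\le\delta/8$. So $\mathbb P[F(\hat s)]\le\delta/4$. At any point of $\mathcal K(s/1.2,\hat s/1.2)$ where $h=\operatorname{sgn}s$, the event $F(\hat s)$ has conditional probability at least $1/2$. The conflict is therefore at most $\delta/2+9\xi\le\delta$. ∎

**Proof of Theorem 2.** Take $\lambda_0=2.5C_0$, and apply Lemmas 2 and 3 with $\delta=1/(2n)$. Since $\Lambda(s'/1.2)\ge\Lambda(s')/1.2$ for every score $s'$, both $s/1.2$ and $\hat s/1.2$ lie in $\mathcal S_{\lambda/2}$. Their conflict is at most $1/(2n)$. By the lower bound in Theorem 1, their disagreement is at most $4\mathcal R_n(D,\mathcal S_{\lambda/2})$. Scaling does not change signs, so the same bound holds for $\operatorname{dis}(\hat s,s)$. ∎

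### A.5 Proof of Theorem 3(a)

For Gaussian features, $\mathbb P[r\ge u]=e^{-u^2/2}$. So (1) gives $\ln\chi(\theta)=-(2+o(1))t^2/\theta^2$ as $\theta\to0$.

*Upper bound.* Here $V=O(d)$, so the conflict in (2) is $n^{-1+o(1)}$. The unit directions of the undefeated scores thus have diameter at most $(\sqrt2+o(1))t/\sqrt{\ln n}$.

By Jung's theorem, a Euclidean set of diameter $\Delta$ lies in a ball of radius $\Delta/\sqrt2$. Output the center of such a ball. On the event (2), its angle to the true direction is at most $(1+o(1))t/\sqrt{\ln n}$. Dividing by $\pi$ gives the bound.

*Lower bound.* Fix $\kappa\in(0,1)$, and put $\phi=\kappa t/\sqrt{\ln n}$. Consider the scores
$$s_i=b(x_d\cos\phi+x_i\sin\phi),\qquad i<d.$$
Their pairwise angles are $(\sqrt2+o(1))\phi$. The union of their conflict sets has mass at most $d^2n^{-\kappa^{-2}+o(1)}=o(1/n)$.

As in A.1, one labeling outside this union is consistent with every $s_i$. With probability $1-o(1)$, the learner's output therefore does not depend on $i$.

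Let $p(x)$ be the fraction of indices with $s_i(x)>0$. For any classifier, the average over $i$ of its disagreement with $s_i$ is at least $\mathbb E\min(p,1-p)$. Substitute $x_d=u\tan\phi$. For fixed $u$, the law of large numbers gives $p\to\Phi(u)$, where $\Phi$ is the normal distribution function. By Fatou's lemma,
$$\liminf\frac{\mathbb E\min(p,1-p)}{\phi}\ge\frac1{\sqrt{2\pi}}\int_{\mathbb R}\Phi(-|u|)\,du=\frac1\pi .$$
Let $\kappa\to1$. ∎

### A.6 Proof of Theorem 3(b)

We use two standard facts about a polynomial $q$ of degree at most $k$ in Gaussian variables. Hypercontractivity gives $\|q\|_p\le(p-1)^{k/2}\|q\|_2$ for $p\ge2$. The Hermite recurrence gives $\|(u\cdot x)q\|_2\le2\sqrt{k+1}\,\|u\|\,\|q\|_2$.

Let $v=w/\|w\|$ and $Z=v\cdot x$. Then $m(x)\operatorname{sgn}Z\ge\beta$ whenever $|Z|\ge t$.

*Warm-up.* Choose an odd constant $k_0$ with
$$\mathbb E[mZ^{k_0}]\ge\beta\,\mathbb E|Z|^{k_0}-2t^{k_0}\ge1.$$
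Let $Q$ be the $L^2$ projection of $m$ onto polynomials of degree at most $k_0$. Put $G=\mathbb E[\nabla Q\nabla Q^\top]$, so that $\operatorname{tr}G\le k_0$.

Let $x_\perp=x-Zv$. Given $x_\perp$, the variable $Z^{k_0}$ has mean zero. The Gaussian Poincaré inequality along $v$ and Cauchy–Schwarz give
$$v^\top Gv\ge\mathbb E\operatorname{Var}(Q\mid x_\perp)\ge\frac{(\mathbb E[QZ^{k_0}])^2}{\mathbb EZ^{2k_0}}\ge\frac1{\mathbb EZ^{2k_0}}.$$

Estimate the coefficients of $Q$ to accuracy $1/\operatorname{poly}(d)$. This gives $\hat G\succeq0$ with $\operatorname{tr}\hat G\le2k_0$ and $v^\top\hat Gv\ge1/(2\mathbb EZ^{2k_0})$. Take an orthonormal eigenbasis of $\hat G$, with both signs. One of these $2d$ vectors $e$ satisfies
$$e\cdot v\ge c_0:=(4k_0\mathbb EZ^{2k_0})^{-1/2}.$$

*A matrix inequality.* Let $H(x)$ list the orthonormal Hermite polynomials of degree at most $k$, and put
$$\mathbf A(u)=\mathbb E[\tilde y\,(u\cdot x)\,H(x)H(x)^\top].$$
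Since $mZ\ge-t$ pointwise, $\mathbf A(v)\succeq-tI$.

Put $T=2(t+3)/c_0$. Choose a constant $K$ with $K\beta/2-2>T$ and $\Phi(t-K)\le\beta/4$. Set $k=\lceil2K^2/\epsilon^2\rceil$.

**Claim.** If $u$ is a unit vector and $\mathbf A(u)\succeq-TI$, then the angle $\theta$ between $u$ and $v$ is less than $\pi\epsilon$.

Suppose $\theta\ge\pi\epsilon$. Let $x_0=K(v-u)/(1-\cos\theta)$. Then
$$v\cdot x_0=K,\qquad u\cdot x_0=-K,\qquad\|x_0\|=K/\sin(\theta/2)\le K/\epsilon.$$
Let $q_0(x)=\exp(x_0\cdot x/2-\|x_0\|^2/4)$. Its square is the density of $N(x_0,I)$ with respect to $N(0,I)$. Under $N(x_0,I)$, we have $Z\ge t$ with probability at least $1-\beta/4$, so $m$ has mean at least $\beta/2$. Writing $u\cdot x=-K+u\cdot(x-x_0)$ gives
$$\mathbb E[m\,(u\cdot x)\,q_0^2]\le-K\beta/2+1 .$$

By the Hermite generating function, the squared norms of the components of $q_0$ of each degree form a Poisson distribution. Its mean is $\|x_0\|^2/4\le k/8$. The degree-$k$ truncation $q$ of $q_0$ therefore satisfies $\|q\|_2\le1$ and $\|q-q_0\|_2^2\le(e/8)^k\le2^{-k}$. As $K>4$ and $k\ge2K^2$,
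$$\big|\mathbb E[m\,(u\cdot x)(q^2-q_0^2)]\big|\le2^{-k/2}\big(2\sqrt{k+1}+K+1\big)\le1 .$$
Thus $\mathbb E[m\,(u\cdot x)q^2]<-T$, which contradicts $\mathbf A(u)\succeq-TI$. This proves the claim.

*The algorithm.* Estimate the linear map $\mathbf A$ so that $\|\hat{\mathbf A}(u)-\mathbf A(u)\|\le1$ whenever $\|u\|\le2$. For each of the $2d$ vectors $e$, search for $u$ with
$$\|u\|\le2,\qquad e\cdot u\ge c_0/2,\qquad\hat{\mathbf A}(u)\succeq-(t+2)I .$$
For the good $e$, this convex set contains the ball around $v$ of radius $\min(c_0/2,\,1/(2\sqrt{k+1}))$. So the ellipsoid method finds a solution.

Any solution, for any $e$, has $\|u\|\ge c_0/2$ and hence $\mathbf A(u/\|u\|)\succeq-TI$. By the claim, it has disagreement at most $\epsilon$ with $s$.

The algorithm needs $d^{O(k)}$ expectations to accuracy $d^{-O(k)}$. By Hölder's inequality and hypercontractivity, each integrand has second moment $e^{O(k)}$. After truncation at $d^{O(k)}$, each can be estimated from $d^{O(k)}$ samples, or by one query of tolerance $d^{-O(k)}$. ∎

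### A.7 Proof of Theorem 3(c)

Write $x=(x',x_d)$. Put $\phi=2\pi\epsilon$, $U=t/\sin\phi$ and $k=\lfloor U^2/8\rfloor=\Theta(1/\epsilon^2)$. For a unit vector $v\in\mathbb R^{d-1}$, let
$$s_v=b(x_d\cos\phi+Z\sin\phi),\qquad Z=v\cdot x'.$$
We define the labels for $x_d=-r<0$ and extend them by the symmetry $(x,\tilde y)\mapsto(-x,-\tilde y)$.

*Moment matching.* Put
$$p_r=\tfrac12\sigma(-br-a)\ge\tfrac14e^{-br-a},\qquad U_r=\frac{t+r\cos\phi}{\sin\phi}\ge U .$$
Then $s_v\ge a$ exactly when $Z\ge U_r$.

For a polynomial $P$ of degree at most $k$, hypercontractivity and Hölder's inequality give $\|P\|_2\le3^k\|P\|_1$. By Cauchy–Schwarz,
$$\mathbb E\big[|P(Z)|\,\mathbb 1\{|Z|\ge u\}\big]\le3^ke^{-u^2/4}\,\mathbb E|P(Z)| .$$
We have $3^ke^{-U^2/4}\le e^{-U^2/9}$. For small $\epsilon$, this is at most $e^{-a}/16$, and also $U_r^2\ge U^2+4br$ for all $r>0$. So the factor $3^ke^{-u^2/4}$ is at most $1/4$ at $u=U$, and at most $p_r/4$ at $u=U_r$. It follows that
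$$\Big|\mathbb E\big[P(Z)\big(p_r\mathbb 1\{|Z|\ge U\}-\mathbb 1\{Z\ge U_r\}\big)\big]\Big|\le\frac{p_r}2\,\mathbb E|P(Z)|\le p_r\,\mathbb E\big[|P(Z)|\,\mathbb 1\{|Z|<U\}\big].$$

Let the coefficients of $P$ be bounded measurable functions of $r$, and integrate over the Gaussian variable $r$. The expectation on the left becomes a linear functional of norm at most one, for the $L^1$ norm with weight $p_r\mathbb 1\{|Z|<U\}$. By Hahn–Banach, it is represented by a measurable function $\varphi(r,Z)$ with $|\varphi|\le1$. Define
$$\mathbb P_v[\tilde y=1\mid x]=\mathbb 1\{Z\ge U_r\}+p_r\big(1+\varphi(r,Z)\big)\mathbb 1\{|Z|<U\}.$$
For almost every $r$, this function minus $p_r$ is orthogonal to all polynomials in $Z$ of degree at most $k$.

*The noise is PMD.* Where $s_v\ge a$, the label is always $1$. Where $s_v\le-a$, it can be $1$ only if $|Z|<U$. In that case $|s_v|\le br+a$, so $\nu\le2p_r\le\sigma(-|s_v|)$. Now apply (F2).

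*Counting queries.* Let $\mathbb P_0$ have Gaussian features and $\mathbb P_0[\tilde y=1\mid x]=p_r$ for $x_d=-r$, extended by the same symmetry. Put
$$\Delta_v(x)=\mathbb P_v[\tilde y=1\mid x]-\mathbb P_0[\tilde y=1\mid x],\qquad\text{so that }|\Delta_v|\le1.$$
Orthonormal Hermite polynomials satisfy $\mathbb E[h_i(v\cdot x')h_j(v'\cdot x')]=\mathbb 1\{i=j\}(v\cdot v')^j$. Expanding for each fixed $x_d$ gives
$$|\mathbb E\Delta_v\Delta_{v'}|\le|v\cdot v'|^{k+1}.$$

Let $d'=d-1$. By Hoeffding's inequality for random sign vectors, there is a set $\mathcal V$ of $\lfloor e^{\sqrt{d'}/4}\rfloor$ unit vectors with pairwise inner products at most $d'^{-1/4}$ in absolute value. Put $\tau=3d'^{-(k+1)/8}$. This is at most $d^{-c/\epsilon^2}$ for small $c$.

For a query $q$,
$$\mathbb E_vq-\mathbb E_0q=\mathbb E\big[\Delta_v\cdot(q(x,1)-q(x,-1))\big].$$
Suppose this exceeds $\tau$ in absolute value for $\ell$ vectors in $\mathcal V$. Summing with signs and applying Cauchy–Schwarz gives
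$$\ell^2\tau^2\le4\big(\ell+\ell^2d'^{-(k+1)/4}\big),$$
and hence $\ell\le d'^{(k+1)/4}$.

Fix the algorithm's random bits and answer every query according to $\mathbb P_0$. These answers are valid for all but $e^{\sqrt d/8}d'^{(k+1)/4}$ vectors in $\mathcal V$. When $d\ge C\epsilon^{-5}$, this number is less than $|\mathcal V|/4$.

For distinct $v,v'\in\mathcal V$, the directions of $s_v$ and $s_{v'}$ are at angle at least $\|v-v'\|\sin\phi>\phi$. So $\operatorname{dis}(s_v,s_{v'})>2\epsilon$, and the output is within $\epsilon$ of at most one $s_v$. Averaging over the random bits and over $v\in\mathcal V$, the success probability is at most $1/4+1/|\mathcal V|<1/2$. ∎
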